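# Stepsize Limits for Incremental Aggregated Proximal and Augmented Lagrangian Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the incremental aggregated proximal method of Bertsekas for a strongly convex sum of $m$ convex functions with Lipschitz continuous gradients. With quadratic regularization, every small enough constant stepsize gives linear convergence from every starting point. Bertsekas asked whether a similar result holds under nonnegativity constraints, with an entropy or another nonquadratic regularization.

We show that it does not. We construct two strongly convex quadratic functions of four variables on which the entropy method, with alternating order, diverges geometrically from an open set of starting points. This happens for every constant stepsize, and also for diminishing stepsizes such as $\alpha/(k+1)$. For every regularization in Bertsekas' class, we construct a problem that has a periodic orbit for every constant stepsize. Both constructions carry over to the dual augmented Lagrangian methods.

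We then show that convergence is restored by a stepsize of order $1/(1+\|x_0\|)$, and is linear under strict complementarity. By the periodic examples, this order is best possible. Finally, for quadratic regularization and cyclic order, we find the exact worst-case stepsize range: $(m-2)\alpha L<2$, where $L$ is the sum of the Lipschitz constants.

## 1. INCREMENTAL AGGREGATED PROXIMAL METHODS

We consider the minimization of
$$F(x)=\sum_{i=1}^m f_i(x)$$
over $\Re^n$ or over the nonnegative orthant, and we denote the minimum by $x^*$. As in [Ber15], superscripts on vectors denote coordinates and a prime denotes transposition. Inequalities and logarithms of vectors are taken coordinatewise. The following is in force throughout.

> **Assumption 1.1:** Each $f_i:\Re^n\mapsto\Re$ is convex and differentiable, and $\nabla f_i$ is Lipschitz continuous with constant $L_i$. The sum $F$ is strongly convex with coefficient $\sigma>0$. We write $L=\sum_iL_i$.

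The methods of Bertsekas [Ber15] select an index $i_k$ at iteration $k$. They treat $f_{i_k}$ by a proximal step, and linearize the other components at earlier iterates. Their search direction is
$$g_k=\nabla f_{i_k}(x_{k+1})+\sum_{i\ne i_k}\nabla f_i(x_{\ell_i}),\qquad \max\{0,k-b\}\le \ell_i\le k,$$
where $b$ bounds the delays. For unconstrained problems, the *incremental aggregated proximal method* (abbreviated IAP) is
$$x_{k+1}=x_k-\alpha g_k.\tag{1.1}$$
By [Ber15, Prop. 1.1], there is $\bar\alpha>0$, independent of $x_0$, such that IAP converges linearly for all $\alpha\in(0,\bar\alpha]$.

We call a method *cyclic* if $i_k=(k\bmod m)+1$ and $x_{\ell_i}$ is the point produced by the latest iteration on $f_i$, or $x_0$ if there has been none. For $m\ge2$ we then have $b=m-2$.

### *Nonquadratic Regularization*

For the constraint $x\ge0$, the paper [Ber15] uses the penalty functions $\psi:\Re\mapsto\Re$ of Kort and Bertsekas [KoB72]. We call $\psi$ *admissible* if:

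(i) $\psi$ is twice differentiable and $\nabla^2\psi>0$;

(ii) $\psi(0)=0$ and $\nabla\psi(0)=1$;

(iii) $\psi$ is bounded below;

(iv) $\nabla\psi(t)\to0$ as $t\to-\infty$, and $\nabla\psi(t)\to\infty$ as $t\to\infty$.

Let $\psi^\star$ be the conjugate of $\psi$. Starting from $x_0>0$, the *nonquadratic IAP method* (abbreviated NIAP) obtains $x_{k+1}$ by minimizing
$$f_{i_k}(x)+\sum_{i\ne i_k}\nabla f_i(x_{\ell_i})'x+\sum_{j=1}^n\frac{x_k^j}{\alpha_k^j}\,\psi^\star\!\left(\frac{x^j}{x_k^j}\right).$$
Equivalently, $x_{k+1}$ is the unique positive solution of
$$x_{k+1}^j=x_k^j\,\nabla\psi(-\alpha_k^jg_k^j),\qquad j=1,\dots,n.\tag{1.2}$$
The choice $\psi(t)=e^t-1$ gives the *entropy method*.

Section 4 of [Ber15] asks whether NIAP has a convergence theorem like that of IAP. For the entropy method, it outlines an argument for local linear convergence under the strict complementarity condition
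$$\frac{\partial F(x^*)}{\partial x^j}>0\quad\text{for all } j \text{ with }(x^*)^j=0,\tag{1.3}$$
and leaves global convergence open.

Later work has dealt with constraints through Euclidean proximal steps; see [VGO16], [SSL19], [FeJ21]. The closest nonquadratic result is that of Zhang, Dai, Guo, and Peng [ZDG17], who analyze IAP with a Bregman kernel $w$. One of their assumptions is that a multiple of $w$ minus $f_i$ is convex for each $i$. This cannot hold for the entropy when $F$ is strongly convex, because the curvature of the entropy vanishes at infinity.

### *No Stepsize Works for All Starting Points*

Two special cases suggest a positive answer. For $m=1$, the entropy method converges for every constant stepsize (Tseng and Bertsekas [TsB93]). For $m=2$, cyclic IAP is the Peaceman-Rachford method (Lions and Mercier [LiM79]), which under Assumption 1.1 also converges for every constant stepsize. Our main example shows that the combination of the two fails for every stepsize.

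> **Proposition 1.1:** There exist symmetric positive definite $4\times4$ matrices $A_1,A_2$ with the following property. Let $c_1,c_2\in\Re^4$ and $\alpha_0^1,\dots,\alpha_0^4>0$ be arbitrary, and let
> $$f_i(x)=\tfrac12x'A_ix+c_i'x,\qquad i=1,2.$$
> Then there is a nonempty open set of starting points $x_0>0$ from which the cyclic entropy method satisfies $\|x_k\|\ge3^k$ for all $k$, for every choice of the later stepsizes such that
> $$\tfrac12\le \alpha_{k-1}^j/\alpha_k^j\le2,\qquad\forall\ j,\ k\ge1.\tag{1.4}$$

Condition (1.4) allows constant stepsizes, the stepsizes $\alpha/(k+1)^p$ with $0<p\le1$, and adaptive rules that at most halve or double each stepsize per iteration. The linear terms may be chosen so that both $f_1$ and $f_2$ are minimized at $(1,1,1,1)$. No constraint is then active at $x^*$, and Eq. (1.3) holds trivially.

No other admissible $\psi$ repairs the method.

> **Proposition 1.2:** Let $\psi$ be admissible and let $m=2$.
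>
> (a) There exist positive definite quadratic forms $f_1,f_2$ on $\Re^4$ and a vector $\xi>0$ such that, for every $\alpha>0$, cyclic NIAP with $\alpha_k^j\equiv\alpha$ and $x_0=\xi/\alpha$ generates a nonconstant sequence of period 4.
>
> (b) There exist strongly convex $f_1,f_2$ satisfying Assumption 1.1 and Eq. (1.3) for which the same is true for every $\alpha\in(0,1]$.

The proof also gives periodic orbits in $\Re^{2m}$ for every $m\ge3$, provided the initial stored gradients are taken at the preceding points of the orbit.

We choose a symmetric orbit first and then fit the functions to it. This idea was used for the heavy ball method by Goujaud, Taylor, and Dieuleveut [GTD23]. Cycles of a Bregman Douglas-Rachford method have been found for matrix scaling; see [BDR26] and the earlier example of Ma discussed there. Those examples, like the multi-block example of [CHY16], concern other algorithms and lie outside Assumption 1.1.

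### *Stepsizes that Depend on the Starting Point*

The question of [Ber15] has a positive answer if the stepsize is allowed to shrink with $\|x_0\|$.

> **Proposition 1.3:** Let $\psi$ be admissible. There is $c>0$, depending only on $\psi$, $F$, and $L$, with the following property. Let $x_0>0$, and suppose that for some $\underline\alpha>0$,
> $$\underline\alpha\le\alpha_k^j\le\frac{c}{(b+1)(1+\|x_0\|)},\qquad\forall\ j,k.$$
> Then NIAP converges to $x^*$, for any indexes $i_k$ and any delays bounded by $b$. If Eq. (1.3) holds, the convergence is linear, i.e., $\|x_k-x^*\|\le C\rho^k$ for some $C>0$ and $\rho\in(0,1)$.

On the problem of Prop. 1.2(b), every constant stepsize $\alpha\le c/(1+r)$ therefore works for all starting points of norm at most $r$. On the other hand, every $\alpha\in[\|\xi\|/r,1]$ fails for one of them. Thus, for every admissible $\psi$, *the worst-case stepsize limit has exact order $1/r$ as $r\to\infty$.*

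### *The Exact Range for Quadratic Regularization*

For IAP a uniform limit $\bar\alpha$ does exist, and we may ask for its best value. Theorem 4.2 of [ZDG17] gives a range of order $1/((b+1)^2L)$. For the related aggregated gradient method of [BHG07] and [GOP15], Sun, Sun, Li, and Liao [SSL19] obtain $\alpha<2/((2b+1)L)$. For cyclic IAP, the exact limit turns out to be $2/(bL)$.

> **Proposition 1.4:** Let $m\ge2$. If $(m-2)\alpha L<2$, the cyclic IAP method (1.1) converges linearly to the unconstrained minimum from every starting point. If $(m-2)\alpha L\ge2$, there is a one-dimensional quadratic problem, with these values of $m$ and $L$, on which it fails to converge from every $x_0\ne x^*$.

## 2. INCREMENTAL AUGMENTED LAGRANGIAN METHODS

The dual form of NIAP is the method called IAALI in [Ber15]. To translate our examples, consider the separable, strictly feasible, strongly convex quadratic program
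$$\text{minimize}\ \ \tfrac12y'A_1^{-1}y+\tfrac12z'A_2^{-1}z\qquad\text{subject to}\ \ y+z\le c_1+c_2.$$
Let $G(y,z)=y+z-c_1-c_2$. The cyclic IAALI method minimizes
$$\tfrac12y'A_1^{-1}y+\tfrac12z'A_2^{-1}z+\sum_{j=1}^4\frac{\mu_k^j}{\alpha_k^j}\,\psi\big(\alpha_k^jG^j(y,z)\big)$$
alternately over $y$ and over $z$. After each minimization it sets $\mu_{k+1}^j=\mu_k^j\nabla\psi\big(\alpha_k^jG^j(y,z)\big)$.

The optimality conditions of the two minimizations are $y=-A_1\mu_{k+1}$ and $z=-A_2\mu_{k+1}$, respectively. Hence, if $z_0=-A_2\mu_0$, the multipliers obey Eq. (1.2) with $f_i(x)=\frac12x'A_ix+c_i'x$. Proposition 1.1 thus gives unbounded primal and dual iterates for the exponential penalty. Proposition 1.2(a) gives cycles for every admissible penalty.

For equality constraints, the method IAAL of [Ber15] is IAP applied to the negatives of the dual function components. Suppose these satisfy Assumption 1.1. By Prop. 1.4, the multipliers of cyclic IAAL then converge linearly whenever $(m-2)\alpha L<2$.

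## 3. PROOFS OF PROPOSITIONS 1.1 AND 1.2

Both constructions use the same symmetry. Let $n=2m$, read coordinate indexes modulo $n$, and let $\Pi$ be the shift $(\Pi x)^j=x^{j+1}$. Given a symmetric positive definite matrix $A$ that commutes with $\Pi^m$, we set
$$A_i=\Pi^iA\Pi^{-i},\qquad i=1,\dots,m.\tag{3.1}$$
In the cyclic method, the component whose gradient is computed at $x_k$ has index congruent to $k$ modulo $m$. Its Hessian is therefore $\Pi^kA\Pi^{-k}$.

### *Proof of Proposition 1.1*

Far from the origin, an entropy proximal step nearly solves a linear complementarity problem. We arrange that two coordinates of its solution are positive, and that this pair moves by one position at each iteration. In the moving frame, the method is then comparable to multiplication by a nonnegative matrix.

(a) *We define the comparison matrix.* Let $\delta=12^3-1/12$, and define $T$ by
$$Tv=(v^2,\ v^3,\ v^4+\delta v^1,\ v^1).$$
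The vector $p=(12,144,1728,1)$ satisfies $Tp=12p$. The graph of $T$ is strongly connected and has cycles of lengths 3 and 4, so some power $T^N$ has only positive entries. Let $\beta$ be the ratio of the largest to the smallest entry of $T^N$, and set
$$\gamma=2\cdot16^N\max\{1728,\beta\}.$$

Suppose that $tp<v_0<2tp$ for some $t>0$, and that
$$\tfrac14Tv_l\le v_{l+1}\le4Tv_l\tag{3.2}$$
for all $l<k$. We claim that
$$\nu_k:=\min_jv_k^j\ge3^kt,\qquad \max_jv_k^j\le\gamma\nu_k.\tag{3.3}$$
Indeed, we have $3^ktp\le v_k\le2\cdot48^ktp$. This gives the first inequality, and the second when $k<N$. When $k\ge N$, the second follows from
$$4^{-N}T^Nv_{k-N}\le v_k\le4^NT^Nv_{k-N}.$$

(b) *We define the problem.* Let $M=24\delta\gamma^3$ and
$$A=\begin{pmatrix}1&-\gamma&0&\delta\\-\gamma&\gamma^2+M&\delta&0\\0&\delta&1&-\gamma\\ \delta&0&-\gamma&\gamma^2+M\end{pmatrix}.$$
This matrix commutes with $\Pi^2$. On the two eigenspaces of $\Pi^2$ it acts as
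$$\begin{pmatrix}1&-\gamma\pm\delta\\-\gamma\pm\delta&\gamma^2+M\end{pmatrix}.$$
Since $\gamma>\delta$, we have $M>2\gamma\delta+\delta^2$, so $A$ is positive definite. We define $A_1,A_2$ by Eq. (3.1).

(c) *We change variables.* Let $u_k=\nabla f_2(x_k)$ for even $k$, and $u_k=\nabla f_1(x_k)$ for odd $k$. Let $D_k$ be the diagonal matrix with entries $\alpha_k^j$, and let $D_{-1}=D_0$. The method reads
$$\ln x_{k+1}=\ln x_k-D_k(u_{k+1}+u_k).$$
In terms of $w_k=D_{k-1}^{-1}\ln x_k+u_k$, this becomes
$$w_{k+1}=D_k^{-1}D_{k-1}(w_k-u_k)-u_k.\tag{3.4}$$
Define $v_k$ by
$$\Pi^kw_k=(v_k^1,-v_k^2,-v_k^3,-v_k^4).$$

The map $x_0\mapsto w_0$ is continuous. It is also onto $\Re^4$: a given $w$ is the image of the minimizer of $f_2(x)-w'x+\sum_jx^j(\ln x^j-1)/\alpha_0^j$. Hence the starting points for which $tp<v_0<2tp$ form a nonempty open set.

We will show by induction that, if $t$ is large, Eq. (3.2) holds for all $l$ from these starting points. Assume that it holds for $l<k$, so that Eq. (3.3) is available, and write $v=v_k$.

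(d) *We approximate $x_k$.* The vector $\hat x=\Pi^kx_k$ solves
$$H(x):=\hat D^{-1}\ln x+Ax+\hat c=\Pi^kw_k.$$
Here $\hat c$ is a shift of $c_1$ or $c_2$, and $\hat D$ is diagonal, with entries $d^j\ge2^{-k}\min_i\alpha_0^i$ by Eq. (1.4). Set
$$\tau=\frac{\gamma v^1-v^2}{M},\qquad \xi=(v^1+\gamma\tau,\ \tau,\ 0,\ 0).$$
By Eq. (3.3), we have $0\le\tau\le\gamma^2\nu_k/M$. Direct multiplication gives
$$A\xi=\big(v^1,\ -v^2,\ \delta\tau,\ \delta(v^1+\gamma\tau)\big).\tag{3.5}$$
Thus $\zeta=\Pi^kw_k-A\xi$ satisfies $\zeta^1=\zeta^2=0$ and $\zeta^3,\zeta^4<0$. The positive vector
$$y=\big(\xi^1+1,\ \xi^2+1,\ \exp(d^3\zeta^3),\ \exp(d^4\zeta^4)\big)$$
satisfies $\|y-\xi\|\le2$ and
$$H(y)-H(\hat x)=\left(\frac{\ln y^1}{d^1},\frac{\ln y^2}{d^2},0,0\right)+A(y-\xi)+\hat c.$$

Since the logarithm is increasing, $H$ is strongly monotone with coefficient $\lambda_{\min}(A)$. Hence $\|y-\hat x\|\le\|H(y)-H(\hat x)\|/\lambda_{\min}(A)$. Using $\Pi^ku_k=A\hat x+\hat c$, we obtain
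$$\epsilon_k:=\|\hat x-\xi\|+\|\Pi^ku_k-A\xi\|\le C\,2^k\ln(2+\nu_k),$$
where $C$ depends only on $A$, $c_1$, $c_2$, and $D_0$.

The function $\ln(2+\nu)/\nu$ is decreasing and $\nu_k\ge3^kt$. Therefore
$$\frac{\epsilon_k}{\nu_k}\le C\left(\frac23\right)^k\frac{\ln(2+3^kt)}{t}.$$
The right side tends to 0 as $t\to\infty$, uniformly in $k$. We fix $t\ge2$ so that it is at most $1/24$ for all $k$.

(e) *We complete the induction.* Multiply Eq. (3.4) by $\Pi^{k+1}$, and replace $\Pi^ku_k$ by the vector (3.5). This gives
$$v_{k+1}=\big(v^2,\ \ r\,v^3,\ \ \tilde r\,v^4+(1+\tilde r)\delta v^1,\ \ v^1\big)+e,$$
where $r,\tilde r\in[\frac12,2]$ are diagonal entries of $D_k^{-1}D_{k-1}$, and
$$|e^j|\le3\delta\gamma\tau+3\epsilon_k\le\frac{\nu_k}8+\frac{\nu_k}8,\qquad j=1,\dots,4.$$
The first vector on the right lies between $\frac12Tv$ and $3Tv$, and each coordinate of $Tv$ is at least $\nu_k$. Hence Eq. (3.2) holds for $l=k$.

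Finally, $\|x_k\|\ge\xi^1-\epsilon_k\ge\nu_k/2\ge3^k$ for all $k$. **Q.E.D.**

### *Proof of Proposition 1.2*

The following lemma reduces the construction to a condition on two vectors.

> **Lemma 3.1:** Let $m\ge2$, and let $\xi>0$ and $v$ be vectors in $\Re^{2m}$ such that
> $$\xi^{j+1}=\xi^j\,\nabla\psi\big(-(v^{j+1}+v^j+\dots+v^{j-m+2})\big),\qquad\forall\ j,\tag{3.6}$$
> $$W:=\sum_{j=1}^m(\xi^j-\xi^{j+m})(v^j-v^{j+m})>0.$$
> Assume also that the numbers $\xi^j+\xi^{j+m}$ are not all equal. Then there are positive definite quadratic forms $f_1,\dots,f_m$ such that, for every $\alpha>0$, the doubly infinite sequence $x_k=\Pi^k\xi/\alpha$ satisfies the cyclic NIAP recursion with stepsize $\alpha$.

**Proof:** Let $E_+$ and $E_-$ be the eigenspaces of $\Pi^m$ for the eigenvalues $1$ and $-1$. Denote the orthogonal projections on them by subscripts $\pm$. We have $\xi_-'v_-=W/2>0$.

Let $z$ be obtained from $\xi_+$ by subtracting the mean of its coordinates from each coordinate. Then $z\in E_+$, any $m$ consecutive coordinates of $z$ sum to 0, and $\xi_+'z=\|z\|^2>0$. Adding a multiple of $z$ to $v$ affects neither Eq. (3.6) nor $v_-$. We may therefore assume that $\xi_+'v_+>0$ as well.

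Define $A$ on each of the subspaces $E_\pm$ by
$$\frac{v_\pm v_\pm'}{\xi_\pm'v_\pm}+I-\frac{\xi_\pm\xi_\pm'}{\|\xi_\pm\|^2}.$$
Then $A$ is symmetric positive definite, commutes with $\Pi^m$, and satisfies $A\xi=v$. Let $f_i(x)=\frac12x'A_ix$, with $A_i$ as in Eq. (3.1). The gradient computed at $x_k$ is $\Pi^kv/\alpha$, so
$$\alpha g_k^j=v^{j+k+1}+\dots+v^{j+k-m+2}.$$
Equation (1.2) is now Eq. (3.6) with $j+k$ in place of $j$. **Q.E.D.**

Let $\theta=\ln\nabla\psi$. This is an increasing bijection of $\Re$ with $\theta(0)=0$, and we denote its inverse by $\eta$. We apply the lemma with $m=2$.

(a) *We construct a family of candidates.* For an integer $N\ge1$, let $s^1=\eta(N+1)$ and $s^2=\eta(N)$. By continuity and monotonicity, there are $s^3,s^4$ such that
$$s^4-s^3=s^1-s^2,\qquad\theta(s^3)+\theta(s^4)=-(2N+1).$$
Since $s^4>s^3$, we have $\theta(s^3)<-N$ and $s^4>\eta(-N-1)$. Let
$$\xi=\big(e^{-2N-1},\ e^{-N},\ 1,\ e^{\theta(s^3)}\big).$$
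Then $\xi^{j+1}=\xi^j\nabla\psi(s^j)$ for all $j$, and $\xi^1+\xi^3>1>\xi^2+\xi^4$.

Because $s^1+s^3=s^2+s^4$, the four equations $v^j+v^{j+1}=-s^j$ have a solution $v$. Thus Eq. (3.6) holds, and
$$\begin{aligned}W&=(\xi^3-\xi^1)(s^1-s^2)-(\xi^2-\xi^4)(s^1-s^4)\\
&\ge\tfrac12\big(\eta(N+1)-\eta(N)\big)-e^{-N}\big(\eta(N+1)+|\eta(-N-1)|\big).\end{aligned}$$

(b) *We show that $W>0$ for some $N$.* Otherwise we would have
$$(1-2e^{-N})\,\eta(N+1)\le\eta(N)+2e^{-N}|\eta(-N-1)|,\qquad\forall\ N\ge1.\tag{3.7}$$
Computing the area under the graph of $\nabla\psi$ in two ways, and using property (iii), we get
$$\int_0^\infty|\eta(-y)|e^{-y}\,dy=\int_{-\infty}^0\nabla\psi(t)\,dt<\infty.$$
Since $|\eta(-y)|$ increases with $y\ge0$, it follows that $\sum_Ne^{-N}|\eta(-N-1)|<\infty$. Also $\prod_{N\ge1}(1-2e^{-N})>0$. Equation (3.7) then implies that $\{\eta(N)\}$ is bounded, a contradiction. Lemma 3.1 now proves part (a) of the proposition.

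(c) *We enforce strict complementarity.* Let $\phi$ be an infinitely differentiable function with $\nabla\phi(0)>0$ and compact support in $\{x\mid\|x\|<\|\xi\|\}$. Add $\epsilon\phi$ to both components, with $\epsilon>0$ small enough to preserve strong convexity. Then $\nabla F(0)>0$, so $x^*=0$ and Eq. (1.3) holds. For $\alpha\le1$ the orbit lies outside the support of $\phi$, and is unaffected. This proves part (b). **Q.E.D.**

For $m\ge3$, the hypotheses of Lemma 3.1 are easier to meet. Take $\xi^j=e^{-|j|}$ for $|j|\le m$. Let $v^1=-\eta(-1)$ and $v^{m+1}=-\eta(1)$, and let the other coordinates of $v$ be 0. Then Eq. (3.6) holds, $\xi^0+\xi^m>\xi^1+\xi^{m+1}$, and
$$W=(e^{-1}-e^{1-m})\big(\eta(1)-\eta(-1)\big)>0.$$
This gives the orbits mentioned after Prop. 1.2.

## 4. PROOFS OF PROPOSITIONS 1.3 AND 1.4

In this section $C$ denotes positive constants that do not depend on the iteration indexes. We will twice use the following observation. Let $T_s=\sum_{k\ge s}p_k$ be the tails of a convergent series with nonnegative terms. Suppose that for some fixed $d\ge1$ and all large $s$,
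$$T_s\le C(T_{s-d}-T_s).\tag{4.1}$$
Then $T_s\le\frac{C}{1+C}T_{s-d}$, so $p_k\to0$ linearly.

### *Proof of Proposition 1.3*

We use the classical descent argument for bounded delays; cf. [BeT89], Section 7.5, and [SSL19]. The additional work is to control the multiplicative step, whose scaling degenerates at the boundary of the orthant.

Let $S=\{x\ge0\mid F(x)\le F(x_0)\}$. For $x\in S$, Assumption 1.1 gives
$$\nabla F(0)'x+\frac\sigma2\|x\|^2\le\nabla F(0)'x_0+\frac L2\|x_0\|^2.$$
Hence there is $K$, depending only on $F$ and $L$, such that $R=K(1+\|x_0\|)$ satisfies
$$\|x\|\le R,\qquad\|\nabla F(x)\|\le LR,\qquad\forall\ x\in S.$$
By properties (i) and (ii), there are $\kappa_1>0$ and $\kappa_2\ge1$ such that
$$\kappa_1\le\frac{\nabla\psi(t)-1}{t}\le\kappa_2,\qquad0<|t|\le1.$$
We take $c=1/(3\kappa_2LK)$, so that $\alpha_k^j\le1/\big(3\kappa_2(b+1)LR\big)$. Let
$$\Delta_k=x_{k+1}-x_k,\qquad p_k=-g_k'\Delta_k,$$
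with both equal to 0 for $k<0$. In steps (a) and (b) we assume that $x_0,\dots,x_k\in S$, and show that $x_{k+1}\in S$.

(a) *We bound the implicit step.* Let
$$g(x)=\nabla f_{i_k}(x)+\sum_{i\ne i_k}\nabla f_i(x_{\ell_i}).$$
On the ball $\|x-x_k\|\le R$ we have $\|g(x)-\nabla F(x_k)\|\le2LR$, and hence $\alpha_k^j|g^j(x)|\le1/\kappa_2$. The continuous map with coordinates $x_k^j\nabla\psi(-\alpha_k^jg^j(x))$ therefore sends this ball into itself. By Brouwer's theorem it has a fixed point there, which by uniqueness is $x_{k+1}$.

Consequently $\Delta_k^j=-h_k^jg_k^j$, where
$$\kappa_1\underline\alpha\,x_k^j\le h_k^j\le\frac1{3(b+1)L}.$$
It follows that
$$p_k\ge3(b+1)L\|\Delta_k\|^2,\qquad p_k\ge\kappa_1\underline\alpha\sum_jx_k^j(g_k^j)^2.\tag{4.2}$$

(b) *We show that the iterates stay in $S$.* For both $x=x_k$ and $x=x_{k+1}$, the Lipschitz conditions give
$$\|\nabla F(x)-g_k\|\le L\sum_{l=k-b}^k\|\Delta_l\|.\tag{4.3}$$
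By convexity, $F(x_{k+1})-F(x_k)\le\nabla F(x_{k+1})'\Delta_k$. Using Eqs. (4.2) and (4.3), we get
$$\begin{aligned}F(x_{k+1})-F(x_k)&\le-p_k+\frac L2\sum_{l=k-b}^k\big(\|\Delta_l\|^2+\|\Delta_k\|^2\big)\\
&\le-\frac56p_k+\frac1{6(b+1)}\sum_{l=k-b}^kp_l.\end{aligned}$$
Adding these inequalities over the iterations $s,\dots,k$, we obtain
$$F(x_{k+1})+\frac23\sum_{l=s}^kp_l\le F(x_s)+\frac16\sum_{l=s-b}^{s-1}p_l.\tag{4.4}$$
For $s=0$ this shows that $x_{k+1}\in S$. By induction, Eqs. (4.2)-(4.4) hold for all $k$, and $\sum_kp_k<\infty$.

(c) *We identify the limit.* Write $\partial_j$ for $\partial/\partial x^j$. By Eqs. (4.2) and (4.3), we have $\Delta_k\to0$ and $g_k-\nabla F(x_k)\to0$. Moreover, every limit point $\bar x$ satisfies $\bar x^j\partial_jF(\bar x)=0$ for all $j$.

Such a point is the unique minimum of $F$ over a coordinate subspace, so there are finitely many limit points. Since $\{x_k\}$ is bounded and $\Delta_k\to0$, the sequence converges to one of them, $\bar x$.

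If $\partial_jF(\bar x)<0$ for some $j$, then $\bar x^j=0$. But then $g_k^j<0$ for large $k$, so the positive sequence $\{x_k^j\}$ is eventually increasing, a contradiction. Thus $\nabla F(\bar x)\ge0$, and $\bar x=x^*$.

(d) *We derive the rate.* Let $J=\{j\mid(x^*)^j=0\}$. For $x\ge0$ near $x^*$, strong convexity and Eq. (1.3) give
$$F(x)-F(x^*)\le\sum_{j\in J}x^j\partial_jF(x)+\frac1{2\sigma}\sum_{j\notin J}\big(\partial_jF(x)\big)^2\le C\sum_jx^j\big(\partial_jF(x)\big)^2.$$
By Eqs. (4.2) and (4.3), it follows that $F(x_s)-F(x^*)\le C\sum_{l=s-b}^sp_l$ for large $s$. Letting $k\to\infty$ in Eq. (4.4), we obtain
$$T_{s+1}\le T_s\le C(T_{s-b}-T_{s+1}).$$
This is Eq. (4.1) with $d=b+1$. Hence $p_k$, $\|\Delta_k\|$, and $\|x_k-x^*\|$ converge to 0 linearly. **Q.E.D.**

The same proof, without the fixed point argument, covers the explicit version of NIAP, in which $\nabla f_{i_k}$ is also evaluated at a delayed iterate. For the entropy, this is the incremental mirror descent method of [Ber15].

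Condition (1.3) is needed for the linear rate. If $n=m=1$ and $F(x)=x^2/2$, then $x_k\to0$ while $x_{k+1}/x_k\to1$.

### *Proof of Proposition 1.4*

By translating the variables, and subtracting from the $f_i$ linear functions that sum to 0, we may assume that $x^*=0$ and $\nabla f_i(0)=0$ for all $i$. By increasing the $L_i$ slightly, we may also assume that they are positive.

For $k\ge1$, let $u_k=\nabla f_{i_{k-1}}(x_k)$ and $\Lambda_k=L_{i_{k-1}}$. The sequence $\{\Lambda_k\}$ has period $m$. The standard cocoercivity inequality for convex functions with Lipschitz gradient gives
$$u_k'x_k\ge\|u_k\|^2/\Lambda_k.\tag{4.5}$$

(a) *We derive an identity for $u_k'x_k$.* For $k\ge m$, the method is
$$x_k=x_{k-1}-\alpha(u_k+\dots+u_{k-m+1}).\tag{4.6}$$
Let $U_k=U_0+u_1+\dots+u_k$, where $U_0$ is chosen so that
$$x_k=-\alpha(U_k+\dots+U_{k-m+1})\tag{4.7}$$
holds for $k=m-1$. By Eq. (4.6), it then holds for all $k\ge m-1$. We have
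$$U_k+\dots+U_{k-m+1}=\frac m2(U_k+U_{k-1})-\frac{m-2}2u_k-\sum_{l=1}^{m-1}(m-1-l)u_{k-l}.$$
Taking the inner product with $u_k=U_k-U_{k-1}$, we obtain, for $k\ge m$,
$$\frac{u_k'x_k}\alpha+\frac m2\big(\|U_k\|^2-\|U_{k-1}\|^2\big)=\frac{m-2}2\|u_k\|^2+\sum_{l=1}^{m-1}(m-1-l)\,u_k'u_{k-l}.\tag{4.8}$$

(b) *We sum the identity.* We add Eq. (4.8) over $k=s,\dots,N$, where $s\ge m$, and use
$$u_k'u_{k-l}\le\frac{\Lambda_{k-l}}2\,\frac{\|u_k\|^2}{\Lambda_k}+\frac{\Lambda_k}2\,\frac{\|u_{k-l}\|^2}{\Lambda_{k-l}}.$$
On the right side, the total coefficient of $\|u_k\|^2/\Lambda_k$ is at most
$$\frac{m-2}2\Lambda_k+\frac12\sum_{l=1}^{m-1}(m-1-l)(\Lambda_{k-l}+\Lambda_{k+l})=\frac{(m-2)L}2.$$
The equality holds because, by periodicity, $\Lambda_{k+l}$ occurs in the sum with total weight $(m-1-l)+(l-1)=m-2$.

Now use Eq. (4.5) and the hypothesis $1/\alpha>(m-2)L/2$. Dropping the term $\|U_N\|^2$ and letting $N\to\infty$, we get
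$$\sum_{k\ge s-m+2}\|u_k\|^2\le C\sum_{k=s-m}^{s-1}\|U_k\|^2.\tag{4.9}$$
Here the terms with $k<s$ have been bounded by means of $u_k=U_k-U_{k-1}$.

(c) *We use strong convexity.* Each component is evaluated at one of the points $x_k,\dots,x_{k+m-1}$, so
$$\sigma\|x_k\|\le\|\nabla F(x_k)\|\le\sum_{l=0}^{m-1}\big(\|u_{k+l}\|+L\|x_{k+l}-x_k\|\big).$$
Together with Eqs. (4.6) and (4.7), this yields
$$\|U_k\|\le C\sum_{l=k-m+2}^{k+m-1}\|u_l\|.$$
Squaring, summing over $k\ge s$, and using Eq. (4.9), we obtain Eq. (4.1) with $p_k=\|U_k\|^2$ and $d=m$. By Eq. (4.7), $x_k\to0$ linearly.

(d) *We show that the range is exact.* Let $n=1$, $f_1(x)=Lx^2/2$, and $f_2=\dots=f_m=0$. If $k$ is a multiple of $m$, then $x_{k+1}=x_k/(1+\alpha L)$. The same gradient is used for $m$ iterations, so
$$x_{k+m}=x_k-m\alpha Lx_{k+1}=\frac{1-(m-1)\alpha L}{1+\alpha L}\,x_k.$$
The factor is at most $-1$ when $(m-2)\alpha L\ge2$. **Q.E.D.**

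## 5. CONCLUDING REMARKS

Under Assumption 1.1, quadratic and nonquadratic regularization behave quite differently. Cyclic IAP has the worst-case stepsize limit $2/((m-2)L)$, whatever the starting point. NIAP has no such limit for any admissible penalty, even with two components. Its local convergence extends to every bounded set of positive starting points, but in the worst case the stepsize must be inversely proportional to the radius of the set.

Some questions remain. We have proved failure from an open set only for the entropy, and we do not claim that the orbits of Prop. 1.2 are attracting. The matrices of Prop. 1.1 are very ill-conditioned, and it would be useful to know how small their condition number can be. Finally, Prop. 1.4 is exact over all ways of dividing $L$ among the components. It does not determine the limit when the $L_i$ are equal, or when the order and delays are arbitrary.
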